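# Estimation of Volatility Functions below the Rounding Unit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local likelihood estimation of a volatility function needs a bandwidth that tends to zero, whereas recorded series are rounded to a fixed unit. We ask whether the function can be recovered inside a rounding cell. Consider a stationary first-order non-parametric ARCH model with zero mean, volatility tending to infinity, and a positive error density $f$ that is smooth near zero. Suppose that $\sum 1/k$ diverges, the sum being over the orders $k\ge1$ with $f^{(k)}(0)\neq0$. Then, for any unit, the law of three consecutive rounded values determines $f$ and the volatility function up to a common scale, except in a cell with zero in its interior. For $f$ analytic at zero the condition is also necessary. A second criterion covers an unknown mean whose ratio to the volatility converges.

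For normal errors and zero mean, we find the minimax rate away from the origin, jointly in the sample size and the unit. The class consists of locally $\beta$-Hölder functions with linear growth and bounded local oscillation. For a fixed unit the rate is $(\log\log n/\log n)^\beta$. For Student errors our upper and lower bounds differ by a factor of order at most $(\log\log n)^\beta$.

KEY WORDS: Non-parametric ARCH, rounding, identification, Müntz condition, minimax rate

## 1 Introduction

Non-parametric estimators of volatility smooth over observations whose preceding value lies near the point of interest. Härdle and Tsybakov (1997) and Fan and Yao (1998) do this by least squares. Avramidis (2002) uses a local likelihood, and observes that the error density affects the asymptotic variance but not the bias. In each case the bias is removed by shrinking the bandwidth. With rounded data this stops working once the bandwidth reaches the rounding unit.

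Rounding has been studied in parametric time series by Bai *et al* (2009). Delattre and Jacod (1997) and Rosenbaum (2009) treat diffusions with a unit that tends to zero. For non-parametric regression on an interval-valued covariate, Manski and Tamer (2002) obtain bounds rather than point identification. Hu and Schennach (2008) and Hu and Shum (2012) identify latent variable models by assuming that certain conditional expectation operators are injective. We know of no result that recovers a non-parametric volatility function inside a cell of fixed width.

We show that the rounding unit need not limit the resolution, and that the error density decides whether it does. Suppose the volatility tends to infinity. After a large observation, the next value has a nearly flat density on any given cell. Its small departures from flatness involve those powers of $x$ that occur in the Taylor series of the error density. Müntz's theorem tells us when these powers suffice. For normal errors, zero mean and linear growth, we also find the exact order of the attainable resolution: a fixed cell can be resolved into about $\log n/\log\log n$ parts.

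Several ingredients are borrowed. The lagged value serves as an instrument in the sense of Newey and Powell (2003), and the use of its extreme values is identification at infinity (Chamberlain 1986). One counterexample uses the extreme point argument of Lindenstrauss (1966) and Kingman and Robertson (1968). Moment comparison leads to the order $\log\log n/\log n$ in Rigollet and Weed (2019) and Wu and Yang (2020). Point sets with equal power sums go back to Prouhet, and related moment matching is used by Kong and Valiant (2017).

Section 2 gives the model and explains why consecutive pairs are not enough. Section 3 treats identification and estimation with zero mean, and section 4 treats identification with an unknown mean. Section 5 contains examples. The conditions and the proofs of the theorems are collected in the Appendix.

## 2 The model and the rounded observations

Let $\{Y_t\}$ be a stationary solution of

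$$Y_t=m(Y_{t-1})+\sigma(Y_{t-1})\varepsilon_t, \tag{1}$$

where $\varepsilon_t$ is independent of the past, with density $f$ and distribution function $F$. Write $p$ for the stationary density. A tilde marks the objects belonging to a second model.

The grid points are $b_j=b_0+j\delta$ for $j\in\mathbb Z$, and the cells are $B_j=[b_j,b_{j+1})$. We observe only $R_1,\dots,R_n$, where $R_t=j$ when $Y_t\in B_j$. Thus it is the modelled series that is rounded. Rounding of its partial sums is not covered.

The local log-likelihood of Avramidis (2002) is a sum over consecutive pairs, as are the least squares criteria. With rounded data, their expectations depend only on the law of $(R_0,R_1)$.

**Proposition 1** *Let $\iota$ be a measurable map that sends each cell into itself and preserves the stationary law. Replacing $(m,\sigma)$ by $(m\circ\iota,\sigma\circ\iota)$ leaves $p$ stationary and does not change the law of $(R_0,R_1)$.*

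Indeed, if $Y_0$ has density $p$, then $(R_0,\iota(Y_0))$ and $(R_0,Y_0)$ have the same law. Hence $(R_0,Y_1)$ has the same law in the two models. For instance, $\iota$ may reverse the order of the quantiles within each cell. Pairs therefore cannot even tell whether $\sigma$ rises or falls within a cell.

Triples carry more information. For a grid point $b$ put

$$G_b(x)=P(Y_2\ge b\mid Y_1=x)=1-F\Big(\frac{b-m(x)}{\sigma(x)}\Big),$$

and let $q_i$ be the density of the measure $P(R_0=i,\,Y_1\in\cdot\,)$. Then

$$P(R_0=i,\ R_1=j,\ Y_2\ge b)=\int_{B_j}q_i(x)G_b(x)\,dx. \tag{2}$$

The event on the left is observable. Both factors of the integrand are unknown, but $q_i$ is very smooth when $\sigma$ is large on $B_i$.

## 3 Identification and rates when the mean function is zero

A known mean cannot be subtracted from rounded data, so $m=0$ is a real restriction here. Conditions C1–C2 ask for stationarity, for $\sigma(x)\to\infty$ as $x\to+\infty$, and for a positive continuous $f$ with a finite first moment that is smooth near zero. The function $\sigma$ need only be measurable. Consider the condition

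$$\sum_{k\ge1:\ f^{(k)}(0)\neq0}\frac1k=\infty. \tag{3}$$

**Theorem 1** *Let $\delta>0$ be arbitrary.*

*(a) Suppose that two zero-mean models satisfy C1–C2 and (3), and give the same law to $(R_0,R_1,R_2)$. Then there is $\lambda>0$ such that $\tilde\varepsilon\overset{d}{=}\lambda\varepsilon$, and $\sigma=\lambda\tilde\sigma$ almost everywhere on each cell that does not have zero in its interior. If $f=\tilde f$, or if both errors have unit variance, then $\lambda=1$.*

*(b) Suppose that $f$ is as in C1, is analytic at zero, and fails (3). For each such cell $B$ there are two zero-mean models satisfying C1–C2 with error density $f$, whose volatility functions differ almost everywhere on $B$ and agree elsewhere, and whose entire rounded series have the same law.*

Normal and Student densities satisfy (3), since none of their even derivatives vanishes at zero. The exceptional cell in (a) cannot be dropped. For symmetric $f$, reflecting $\sigma$ on an interval $(-\eta,\eta)$ inside that cell changes nothing observable, by lemma 3.

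We turn to estimation, with $f$ known and either normal or Student (condition C3). The class $\Sigma$ of condition C4 consists of functions that grow linearly, with a slope ensuring stationarity, have bounded oscillation on unit intervals, and are $\beta$-Hölder on $[1,4]$. Define

$$\mathcal R(n,\delta)=\inf_{\hat\sigma}\ \sup_{\sigma\in\Sigma}\ \sup_{2\le y\le3}E|\hat\sigma(y)-\sigma(y)|,$$

where the infimum is over all estimators based on $R_1,\dots,R_n$. Put

$$h^*=n^{-1/(2\beta+1)}+\delta\,\frac{\log(\delta^{-1}\log n)}{\log n},\qquad h_*=n^{-1/(2\beta+1)}+\delta\,\frac{\log(e/\delta)}{\log n}.$$

**Theorem 2** *Under C1, C3 and C4 there are positive constants $c,C,n_0$ such that the following holds for all $n\ge n_0$, $0<\delta\le1$ and $b_0$. For normal errors,*

$$c\,(h^*)^\beta\le\mathcal R(n,\delta)\le C\,(h^*)^\beta.$$

*For Student errors,*

$$c\,(h_*)^\beta\le\mathcal R(n,\delta)\le C\,(h^*)^\beta.$$

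**Corollary 1** *Under the same conditions, the rate $n^{-\beta/(2\beta+1)}$ for exact data is retained if and only if $\delta=O(n^{-1/(2\beta+1)})$. For normal errors and fixed $\delta\le1$, the minimax rate is $(\log\log n/\log n)^\beta$.*

Thus $h^*$ plays the role of the optimal bandwidth. It tends to zero for a fixed unit, though slowly. The Student bounds have the same order when $\delta$ is at most a negative power of $\log n$. For fixed $\delta$ they differ by $(\log\log n)^\beta$, and we have not closed this gap.

The upper bound is attained as follows. Let $B=B_j$ contain $y$, fix a grid point $b\in[1,2]$, and write $G=G_b$. The Hölder norm of $G$ on $[1,4]$ is bounded over $\Sigma$ by a constant $L_1$. Given an estimate $\hat G(y)$, let $\hat\sigma(y)$ be the $v\in[2a,L]$ for which $1-F(b/v)$ is nearest to it, where $a$ and $L$ are as in C4.

For consecutive intervals $I_0,\dots,I_{N-1}$ of equal length and numbers $z_0,\dots,z_{N-1}$, let $\Pi z$ be the polynomial of degree less than $N$ whose integral over $I_r$ is $z_r$. Write $\ell=\log n$, and let $\kappa>0$ be a small constant, chosen in the proof.

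*Coarse grid, $\delta\ge n^{-\kappa}$.* Take $N=\lceil\kappa\ell\rceil$, $I_r=B_{j+r}$ and $\mathcal I=\{i:B_i\subset[\ell^2,\ell^3]\}$. For $i\in\mathcal I$, obtain $\hat q_i$ by applying $\Pi$ to the relative frequencies of the events $\{R_{t-1}=i,\ R_t=j+r\}$, $0\le r<N$. Let $\hat\gamma_i$ be the relative frequency of the event in (2). Define $\hat G$ as a minimiser of

$$D(g)=\max_{i\in\mathcal I}\Big|\int_B\hat q_i\,g-\hat\gamma_i\Big| \tag{4}$$

over functions $g$ on the closure of $B$ with Hölder norm at most $L_1$.

*Fine grid, $\delta<n^{-\kappa}$.* Let $h$ be the smallest multiple of $\delta$ that is at least $n^{-1/(2\beta+1)}$. Take $N=\lceil\beta\rceil$ intervals of length $h$, starting at $b_j$. Apply $\Pi$ to the relative frequencies of $\{Y_t\in I_r,\ Y_{t+1}\ge b\}$, and to those of $\{Y_t\in I_r\}$. Let $\hat G(y)$ be the ratio of the two polynomials at $y$, or zero if the denominator vanishes.

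## 4 Identification when the mean function is unknown

Condition C2 now also requires $-m(x)/\sigma(x)\to\rho$ as $x\to+\infty$, with $f$ smooth near $\rho$. The Müntz condition is replaced by

$$f^{(k)}(\rho)\neq0\quad\text{for every }k\ge0. \tag{5}$$

**Theorem 3** *Let $\delta>0$ be arbitrary.*

*(a) Suppose that two models satisfy C1–C2 and (5), each with its own $f$ and $\rho$, and give the same law to $(R_0,R_1,R_2)$. Then, for some $\lambda>0$ and $\mu\in\mathbb R$,*

$$\tilde\varepsilon\overset{d}{=}\mu+\lambda\varepsilon,\qquad\sigma=\lambda\tilde\sigma,\qquad m=\tilde m+\mu\tilde\sigma,$$

*the last two identities holding almost everywhere on $\mathbb R$. If $f=\tilde f$, or if both errors have zero mean and unit variance, then $\lambda=1$ and $\mu=0$.*

*(b) Suppose that $f$ is as in C1, is analytic at $\rho$, and fails (5). For each cell $B$ there are two models satisfying C1–C2 with this $f$ and $\rho$, whose volatility functions differ throughout $B$ and whose entire rounded series have the same law.*

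With exact data, Avramidis (2002) shows that symmetry of $f$ makes the unknown mean harmless. With rounded data symmetry does not give this protection. If $f$ is symmetric and the mean is negligible relative to the volatility, then $\rho=0$ and (5) fails.

## 5 Examples

**Example 1.** Avramidis (2002) simulates from $\sigma(x)=(1+x^2)^{-1/2}+\log(1+x^2)$ with normal errors, and from $\sigma(x)=0.8x+0.6e^{-0.8x^2}$ with Student errors. The second function may be replaced by its absolute value and redefined at its single zero. Theorem 1(a) then applies to the stationary version of either design, however coarse the grid. The ARCH(1) function $(\omega+\alpha x^2)^{1/2}$, with $\omega,\alpha>0$ and $\sqrt\alpha\,E|\varepsilon|<1$, also belongs to $\Sigma$ for suitable constants.

**Example 2.** For standard normal errors, (5) says that $\rho$ is not a zero of any Hermite polynomial $He_k$. These polynomials are monic with integer coefficients, so every rational $\rho$ that is not an integer qualifies. For instance, theorem 3(a) covers $m(x)=x/4$ and $\sigma^2(x)=1+x^2/4$, for which $\rho=-1/2$.

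**Example 3.** The condition $\sigma\to\infty$ cannot simply be deleted. Let $U$ be uniform on $[0,1]$ and independent of $\varepsilon$, and let $p$ be the density of $(2+\cos\pi U)\varepsilon$. For $x\in B_j$ put

$$U(x)=\frac{\int_{b_j}^xp}{\int_{B_j}p},\qquad\sigma_\pm(x)=2\pm(-1)^j\cos\pi U(x).$$

Both functions are continuous. Take $m=0$, and suppose that $Y_t$ has density $p$ and is independent of the earlier rounded values. Then $U(Y_t)$ is uniform and independent of the rounded values up to time $t$. So $Y_{t+1}$ has density $p$ and is independent of them too. By induction, both $\sigma_+$ and $\sigma_-$ produce an i.i.d. rounded series, with the same law.

## Appendix

### Regularity conditions

**C1** The density $f$ is positive and continuous, and $E|\varepsilon|<\infty$. The functions $m$ and $\sigma>0$ are measurable, and $\{Y_t\}$ is strictly stationary.

**C2** As $x\to+\infty$, $\sigma(x)\to\infty$ and $-m(x)/\sigma(x)\to\rho\in\mathbb R$. The density $f$ is infinitely differentiable near $\rho$.

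**C3** The density $f$ is known. It is centred normal, or Student with more than one degree of freedom, with a fixed scale.

**C4** Fix $\beta>0$, $0<a\le a'<1/E|\varepsilon|$ and $L\ge5a+2$. The mean is zero, and $\sigma$ belongs to the class $\Sigma$ of measurable functions such that

$$a(1+|x|)\le\sigma(x)\le L+a'|x|,\qquad|\sigma(x)-\sigma(z)|\le L\ \text{ for }|x-z|\le1,$$

and whose Hölder norm on $[1,4]$ is at most $L$. This norm is the maximum of the suprema of the derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and the Hölder constant, with exponent $\beta+1-\lceil\beta\rceil$, of the last of them.

**Remarks** Positive constants $c$ and $C$ may change from line to line. We use the following published results.

**(H)** Suppose $f$ is as in C1, $\sigma\ge a>0$, and $|m(x)|+\sigma(x)E|\varepsilon|\le K+\gamma|x|$ with $\gamma<1$. Then (1) has a unique stationary law, and $E|Y_0|\le C$ under it. The law of $Y_t$ given $Y_0=x$ is within $Ce^{-ct}(1+|x|)$ of it in total variation. The constants depend only on $f,a,K,\gamma$. This is Harris' theorem (Hairer and Mattingly 2011) with Lyapunov function $|x|$. The minorisation holds because the transition density is bounded below on compact sets.

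**(M)** If $0\in\Lambda\subset\{0,1,\dots\}$ and $\sum_{k\in\Lambda\setminus\{0\}}1/k=\infty$, then the span of $\{x^k:k\in\Lambda\}$ is dense in $C[0,1]$ (Müntz; see DeVore and Lorentz 1993).

**(BE)** If that sum is finite, then for each $s>0$ there is a constant $C$ such that $\sup_{[0,z]}|P|\le C\sup_A|P|$. This holds for every $P$ in the span and every $A\subset[z,1]$ of measure at least $s$ (Borwein and Erdélyi 1997).

**(J)** A function with Hölder norm at most one on an interval of length $d$ is uniformly within $C(d/J)^\beta$ of a polynomial of degree at most $J$, for $J\ge\lceil\beta\rceil$ (Jackson; see DeVore and Lorentz 1993).

**(G)** The arithmetic means of the partial sums of the Legendre expansion are uniformly bounded operators on $C[-1,1]$ (Gronwall; see Dai and Xu 2013, section 2.4, applied to zonal functions on the two-dimensional sphere).

### Proof of theorem 1

Let $\Lambda=\{k\ge0:f^{(k)}(\rho)\ne0\}$, which contains zero. For a bounded measurable $u$ with bounded support, write

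$$u_k=\int x^ku(x)\,dx,\qquad T_i(u)=E\{u(Y_1)\mid R_0=i\},\qquad w_k(i)=E\{\sigma(Y_0)^{-k-1}\mid R_0=i\}.$$

Every cell has positive probability because $f>0$. The next three lemmas also serve for theorem 3.

**Lemma 1** *Assume C1–C2, and either $m=0$ or (5). If $u_r=0$ for all $r\in\Lambda$ with $r<k$, then*

$$T_i(u)/w_k(i)\to f^{(k)}(\rho)\,u_k/k!\qquad\text{as }i\to+\infty.$$

Proof. Put $\tau=1/\sigma(Y_0)$ and $\xi=-m(Y_0)\tau$. Then

$$E\{u(Y_1)\mid Y_0\}=\tau\int f(\xi+\tau x)u(x)\,dx.$$

On $\{R_0=i\}$ we have $\tau\to0$ and $\xi\to\rho$ uniformly as $i\to+\infty$. Expand $f$ about $\xi$. A term of order $r<k$ contains the factor $f^{(r)}(\xi)u_r$. This is zero, because either $u_r=0$, or $m=0$ and $f^{(r)}(\xi)=f^{(r)}(0)=0$. The remainder is $\tau^{k+1}\{f^{(k)}(\rho)u_k/k!+o(1)\}$, uniformly on $\{R_0=i\}$. Take the conditional expectation. ∎

**Lemma 2** *Suppose that two models satisfy the assumptions of lemma 1, that $\Lambda$ and $\tilde\Lambda$ are infinite, and that the laws of $(R_0,R_1,R_2)$ agree. Then $\Lambda=\tilde\Lambda$, and*

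$$\int_Bx^k\{G_b(x)-\tilde G_b(x)\}\,dx=0$$

*for every cell $B$, grid point $b$ and $k\in\Lambda$.*

Proof. By a step function we mean a finite linear combination of indicators of cells. On step functions, $T_i=\tilde T_i$. The moments of orders $0,\dots,k$ of a step function can be prescribed freely. This is because a polynomial of degree at most $k$ that integrates to zero over $k+1$ cells has $k+1$ roots.

Suppose $r\in\tilde\Lambda\setminus\Lambda$, and choose $k\in\Lambda$ with $k>r$. Take step functions $e$ and $d$ whose moments up to order $k$ vanish, except that $e_r=1$ and $d_k=1$. Lemma 1 at order $k$ in the first model gives $T_i(e)/T_i(d)\to0$. At order $r$ in the second model it gives $T_i(d)/T_i(e)\to0$. This is impossible, and by symmetry $\Lambda=\tilde\Lambda$.

Let $u=1_BG_b$ and $\tilde u=1_B\tilde G_b$. By (2), $T_i(u)=\tilde T_i(\tilde u)$. Let $k\in\Lambda$, and assume inductively that $u_r=\tilde u_r$ for all smaller $r\in\Lambda$. Take $d$ as above, and now take a step function $e$ with $e_r=u_r$ for all $r\le k$. Then

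$$\frac{T_i(u-e)}{T_i(d)}=\frac{\tilde T_i(\tilde u-e)}{\tilde T_i(d)}.$$

By lemma 1 the left side tends to zero and the right side to $\tilde u_k-u_k$. ∎

Write $\theta(x)=(m(x),\sigma(x))$, and let $R(x)$ be the index of the cell containing $x$. For $\vartheta=(\mu,v)$, let $f_\vartheta$ be the density of $\mu+v\varepsilon$.

**Lemma 3** *Let two models share $f$, and let $\theta$ and $\tilde\theta$ have the same range. Suppose that $(R(X),\theta(X))$ and $(R(X),\tilde\theta(X))$ have the same law whenever $X$ has density $f_\vartheta$ with $\vartheta$ in that range. Then a stationary density $p$ of the first model is stationary for the second, and the rounded series have the same law.*

Proof. The process $W_t=(R_t,\theta(Y_t))$ is a Markov chain, and by hypothesis its transition kernel is the same in both models. The density $p$ is a mixture of the $f_\vartheta$. So if both models start from $p$, then $W_0$ has the same law in both. The same then holds for $Y_1$ and for the whole chain $\{W_t\}$. ∎

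In particular, suppose $\theta$ is constant on each of two disjoint subsets $E,E'$ of one cell, and every $f_\vartheta$ gives them equal mass. Then the two constants can be exchanged.

*Part (a).* By lemma 2 and (M), after a change of scale and sign, $G_b=\tilde G_b$ almost everywhere on every cell not having zero in its interior. There are countably many grid points. Hence, for almost every $x$ in these cells, $m(x)+\sigma(x)\varepsilon$ and $\tilde m(x)+\tilde\sigma(x)\tilde\varepsilon$ have the same law after rounding down to the grid. We keep the means in the notation for later use.

Choose such points $x_r\to+\infty$, and let $Z_r$ have the common rounded law. Since both volatility functions tend to infinity,

$$\frac{Z_r-m(x_r)}{\sigma(x_r)}\xrightarrow{D}\varepsilon,\qquad\frac{Z_r-\tilde m(x_r)}{\tilde\sigma(x_r)}\xrightarrow{D}\tilde\varepsilon.$$

By the convergence of types theorem, $\tilde\varepsilon\overset d=\mu+\lambda\varepsilon$ with $\lambda>0$, and $\mu=0$ if both means vanish. Since $F$ is strictly increasing, $G_b(x)=\tilde G_b(x)$ becomes

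$$\frac{b-m(x)}{\sigma(x)}=\frac{b-\tilde m(x)-\mu\tilde\sigma(x)}{\lambda\tilde\sigma(x)}.$$

Two values of $b$ give $\sigma=\lambda\tilde\sigma$ and $m=\tilde m+\mu\tilde\sigma$.

*Part (b).* We first show that the span of $\{x^k:k\in\Lambda\}$ is not dense in $L^1(A)$ for any $A\subset B$ of positive measure. After a change of scale and sign, $A\subset[0,1]$. Split $A$ at a point $z$ into a left part $A_-$ and a right part $A_+$, both of positive measure.

Suppose that members $P_r$ of the span converge to $1_{A_-}$ in $L^1(A)$. By Markov's inequality, their suprema over suitable subsets of $A_+$, of measure at least $|A_+|/2$, tend to zero. By (BE), $P_r\to0$ uniformly on $[0,z]$, which is a contradiction.

The set

$$\mathcal G=\Big\{g\in L^\infty(B):\ |g|\le1,\ \int_Bx^kg=0\text{ for all }k\in\Lambda\Big\}$$

is non-empty, convex and weak-star compact, so it has an extreme point $g$. Suppose $|g|\le1-\eta$ on a set $A$ of positive measure, for some $\eta>0$. The Hahn–Banach theorem gives a non-zero $u$, supported in $A$ and bounded by $\eta$, that annihilates the span. Then $g\pm u\in\mathcal G$, contrary to extremality. Thus $g=1_E-1_{E'}$ for a partition of $B$, and $|E|=|E'|$ since $0\in\Lambda$.

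For all $v$ at least some $v_0$, the Taylor series of $f(x/v)$ converges uniformly on $B$. Therefore $\int_Bf(x/v)g(x)\,dx=0$. Let $\sigma$ equal $v_0$ on $E$, $2v_0$ on $E'$, and $v_0+|x|^{1/2}$ off $B$. A stationary solution exists by (H). By lemma 3, exchanging the values on $E$ and $E'$ leaves the law of the rounded series unchanged. ∎

### Proof of theorem 2

In this proof $c$ and $C$ depend only on $f$ and the constants in C4. They do not depend on $\kappa\in(0,1/2)$, although the required size of $n$ may.

Each density in C3 is bounded and holomorphic in a strip around the real axis. Near zero it has a binomial or exponential series $f(x)=\sum_k\varphi_kx^{2k}$. Hence

$$\|f^{(k)}\|_\infty\le C^{k+1}k!,\qquad c^{k+1}/k!\le|\varphi_k|\le C^{k+1}. \tag{6}$$

For the normal density, Fourier inversion improves the first bound to $C^{k+1}\sqrt{k!}$.

**Lemma 4** *Uniformly over $\Sigma$:*

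*a. Each derivative of $p$ is bounded, and $p(x)\ge c(1+|x|)^{-C}$.*

*b. The relative frequency of an event determined by three consecutive values has variance at most $C/n$. The bound is $Ch/n$ if the event confines the first value to a subinterval of $[1,4]$ of length $h$.*

Proof. Since $p$ is a mixture of rescalings of $f$ with scales at least $a$, its derivatives are bounded.

Put $A_k=\{x:2^k\le1+|x|<2^{k+1}\}$. From any point of $A_k$, the transition density is at least $c2^{-k}$ on $A_k\cup A_{k+1}$. Thus $p\ge c2^{-k}P(Y_0\in A_k)$ on that union, and $P(Y_0\in A_{k+1})\ge cP(Y_0\in A_k)$. Also $P(Y_0\in A_0)\ge c$, because $E|Y_0|\le C$ and the transition density is bounded below on compact sets. This proves a.

Let $\zeta_t$ be the indicator of the event for $(Y_t,Y_{t+1},Y_{t+2})$. By (H),

$$|\mathrm{Cov}(\zeta_0,\zeta_t)|\le Ce^{-ct}E\{\zeta_0(1+|Y_2|)\}.$$

The expectation is at most $C$ in general, and at most $Ch$ in the stated case. Summing over $t$ proves b. ∎

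**Lemma 5** *Let the intervals $I_r$ have length $h$. Then $\sup_{I_0}|\Pi z|\le2^Nh^{-1}\max_r|z_r|$. If $z_r=\int_{I_r}q$ for a smooth $q$, then $\sup_{I_0}|\Pi z-q|\le h^N\|q^{(N)}\|_\infty$.*

Proof. Let $t$ be the affine coordinate in which $I_r=[r,r+1)$. By Newton's formula, an antiderivative of $\Pi z$ is $\sum_{k=1}^Nd_k\binom tk$. Here $d_k$ is the forward difference of $z$ of order $k-1$ at zero, so $|d_k|\le2^{k-1}\max|z_r|$. On $[0,1]$ the derivative of $\binom tk$ is a sum of $k$ terms, each at most $1/k$ in modulus. This gives the first bound.

For the second, $\Pi z-q$ has a zero inside each $I_r$. That zero is within $(r+1)h$ of every point of $I_0$. The Lagrange remainder formula gives the result. ∎

The next lemma uses the coarse grid notation of section 3.

**Lemma 6** *Let $u$ have Hölder norm at most $2L_1$ on $B$, and let $|\int_Bq_iu|\le\eta$ for all $i\in\mathcal I$. There is a constant $C_1$ such that, for large $n$ and $\lceil\beta\rceil\le J\le N/2$,*

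$$\sup_B|u|\le C(\delta/J)^\beta+(\ell/\delta)^{C_1J}\,C^N(\eta+\ell^{-N}).$$

Proof. Put $S=\ell^{5/2}$ and $t_r=S(1+r/N)$ for $1\le r\le N$. For large $n$ we have $\sigma(\ell^2+1)<S$ and $\sigma(\ell^3-1)>2S$. Move between these two points in steps of length at most one. The oscillation bound in C4 then gives, for each $r$, an index $i_r\in\mathcal I$ with $|\sigma-t_r|\le2L$ on $B_{i_r}$.

For $0\le z\le1$ define

$$\psi(z)=\int_Bf(x\sqrt z/S)u(x)\,dx=\sum_{k\ge0}\varphi_ku_{2k}S^{-2k}z^k.$$

By (6), the terms with $k\ge N$ contribute at most $\ell^{-N}$.

The ratio $\int_Bq_{i_r}u\big/P(R_0=i_r)$ is an average of the continuous function $v^{-1}\psi(S^2/v^2)$ over $|v-t_r|\le2L$. It therefore equals the value of this function at some $v_r$ in that interval. Put $z_r=S^2/v_r^2$. Lemma 4a gives $P(R_0=i_r)\ge\delta\ell^{-C}$, so

$$|\psi(z_r)|\le\eta\,\ell^C/\delta.$$

For large $n$ we have $S/N\ge8L$. Hence $v_r\in[S,3S]$ and $|z_r-z_{r'}|\ge|r-r'|/(27N)$. The absolute values of the coefficients of all the Lagrange basis polynomials for these nodes sum to at most

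$$\sum_{r=1}^N\frac{(54N)^{N-1}}{(r-1)!\,(N-r)!}=\frac{(108N)^{N-1}}{(N-1)!}\le C^N.$$

Apply Lagrange interpolation to the first $N$ terms of $\psi$, and use the lower bound in (6). This yields

$$|u_{2k}|\le(\ell/\delta)^{C(k+1)}\,C^N(\eta+\ell^{-N}),\qquad k<N. \tag{7}$$

Now let $\omega(t)=u(\sqrt t)/(2\sqrt t)$ on $I=\{x^2:x\in B\}$. This interval lies in $[1,16]$ and has length between $2\delta$ and $8\delta$. The Hölder norm of $\omega$ is bounded, and $\int_It^k\omega(t)\,dt=u_{2k}$.

Let $V\omega$ be the average of the Legendre partial sums of $\omega$ on $I$ of degrees $J,\dots,2J-1$. The operator $V$ reproduces polynomials of degree at most $J$. It is twice one arithmetic mean minus another, so it is bounded by (G). Hence (J) gives

$$\|\omega-V\omega\|_\infty\le C(\delta/J)^\beta.$$

The Legendre polynomial of degree $k$ on $I$ is bounded by one there, and the absolute values of its coefficients sum to at most $(C/\delta)^k$. Therefore (7) gives $\|V\omega\|_\infty\le(\ell/\delta)^{CJ}C^N(\eta+\ell^{-N})$. Adding the two bounds proves the lemma. ∎

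*Upper bound.* The map $v\mapsto1-F(b/v)$ has derivative at least $c$ on $[2a,L]$. So

$$|\hat\sigma(y)-\sigma(y)|\le C\min\{1,|\hat G(y)-G(y)|\}.$$

Consider the coarse grid. Let $\Delta$ be the largest error among the relative frequencies used. There are at most $\ell^4/\delta$ of them, so lemma 4b gives $E\Delta\le C\ell^2(\delta n)^{-1/2}$.

On the cells indexed by $\mathcal I$ we have $\sigma\ge a\ell^2$. Since $N\le\ell$, (6) gives $\|q_i^{(N)}\|_\infty\le(C/\ell)^N$. By lemma 5,

$$\int_B|\hat q_i-q_i|\le\eta_0:=2^N\Delta+(C/\ell)^N.$$

Equations (2) and (4) imply $D(\hat G)\le D(G)\le C\eta_0$. Hence $|\int_Bq_i(\hat G-G)|\le C\eta_0$ for all $i\in\mathcal I$.

Take $J=\lfloor\ell/\{8C_1\log(\ell/\delta)\}\rfloor$. For large $n$ we have $\log\ell\le\log(\ell/\delta)\le2\kappa\ell$. So $\lceil\beta\rceil\le J\le N/2$ when $\kappa$ is small and $n$ is large. Lemma 6 gives

$$E\sup_B|\hat G-G|\le C(\delta/J)^\beta+n^{1/8}C^N\{\ell^2(\delta n)^{-1/2}+\ell^{-N}\}.$$

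Here $C^N\le Cn^{\kappa\log C}$, and $\ell^{-N}$ decreases faster than any power of $n$. Fix $\kappa$ so small that, for large $n$, the second term is at most $n^{-1/4}$ while $(\delta/J)^\beta\ge(n^{-\kappa}/\ell)^\beta\ge n^{-1/4}$. The risk is then at most $C(\delta/J)^\beta\le C(h^*)^\beta$. From now on constants may depend on this $\kappa$.

For the fine grid, $p$ and $pG$ have bounded Hölder norms on $[1,4]$, and $\Pi$ reproduces their Taylor polynomials at $y$. By lemmas 4b and 5, each is estimated at $y$ with bias $O(h^\beta)$ and standard deviation $O((nh)^{-1/2})$. Since $p(y)\ge c$, the risk is at most $C(\delta^\beta+n^{-\beta/(2\beta+1)})$. This is at most $C(h^*)^\beta$, because $\log(\ell/\delta)\ge\kappa\ell$.

The lower bound rests on the following construction.

**Lemma 7** *For each $M\ge1$ there are $z_{-M},\dots,z_M$ with $|z_k-k|<1/4$ and $|z_0|\ge1/5$, such that $\sum_kP(z_k)=\sum_kP(k)$ for all polynomials $P$ of degree at most $2M$.*

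Proof. Let $Q(z)=z\prod_{k=1}^M(1-z^2/k^2)$. By the product formula for the sine, on $|z|<M+1$ this polynomial has the sign of $\sin\pi z$ and satisfies $|Q(z)|\ge|\sin\pi z|/\pi$. Its values at $k\pm1/4$ therefore have opposite signs and modulus greater than $1/5$.

So $Q-1/5$ has a root $z_k$ within $1/4$ of each $k$, and these are all its roots. Since $|Q(z)|\le|z|$ on $[-1,1]$, we have $|z_0|\ge1/5$. The polynomials $Q$ and $Q-1/5$ differ only in their constant terms. By Newton's identities their roots have equal power sums up to order $2M$. ∎

*Lower bound.* Let $\sigma_0(x)=\max\{5a+1,\ a(1+|x|)\}$, which is constant on $[1,4]$. Adding a non-negative function supported in $[1,4]$, of Hölder norm at most one, gives a member of $\Sigma$. Fix a smooth $\chi\ge0$ supported in $(-1/5,1/5)$, with $\chi(0)>0$, and multiply it by a sufficiently small constant.

We compare pairs of models by starting both at $Y_0=0$ and running them for $2n$ steps. By (H), the law of the last $n$ values is within $Ce^{-cn}$ of the stationary one. If the laws of the two rounded paths are within $1/2$ in total variation, Le Cam's two-point inequality gives $\mathcal R(n,\delta)\ge c|\sigma(y)-\tilde\sigma(y)|$.

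First compare $\sigma_0$ with $\sigma_0+h^\beta\chi((x-5/2)/h)$, where $h=n^{-1/(2\beta+1)}$. The densities of $Y_t$, $t\ge1$, are uniformly bounded. The Kullback–Leibler divergence between the unrounded paths is therefore at most $Cnh^{2\beta+1}\|\chi\|_\infty^2$, which is small. Pinsker's inequality gives $\mathcal R(n,\delta)\ge cn^{-\beta/(2\beta+1)}$. This settles the case $\delta<1/n$, where the first term dominates in $h^*$ and $h_*$.

Now let $\delta\ge1/n$. Choose $y\in[2,3]$ such that $(y-\delta/4,y+\delta/4)$ lies in one cell $B_j$. Put $h=c_1\delta/(M+1)$, where $c_1<1/4$ is a small constant, and define

$$\sigma(x)=\sigma_0(x)+h^\beta\sum_{|k|\le M}\chi\Big(\frac{x-y}h-k\Big),\qquad\tilde\sigma(x)=\sigma_0(x)+h^\beta\sum_{|k|\le M}\chi\Big(\frac{x-y}h-z_k\Big).$$

The bumps within each sum have disjoint supports. Both functions lie in $\Sigma$, and $\sigma(y)-\tilde\sigma(y)=h^\beta\chi(0)$.

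Let $H$ be any measurable function with $|H|\le1$, and put $\Phi(t)=H(j,5a+1+h^\beta\chi(t))-H(j,5a+1)$. Then

$$H(R(x),\sigma(x))-H(R(x),\tilde\sigma(x))=\sum_{|k|\le M}\Big\{\Phi\Big(\frac{x-y}h-k\Big)-\Phi\Big(\frac{x-y}h-z_k\Big)\Big\}.$$

This function is supported in $|x-y|\le c_1\delta$. By lemma 7 it is orthogonal to all polynomials of degree at most $2M$.

Integrate it against $f(x/v)/v$, for any $v\ge a$, and subtract from this density its Taylor polynomial of degree $2M$ at $y$. It follows that the transition kernels of $W_t=(R_t,\sigma(Y_t))$ in the two models differ in total variation by at most

$$\epsilon=C\,\frac{\|f^{(2M+1)}\|_\infty}{(2M+1)!}\Big(\frac{c_1\delta}a\Big)^{2M+1}.$$

For Student errors and small $c_1$, (6) gives $\epsilon\le C(\delta/e)^{2M}$. Take $M=\lceil\ell/\log(e/\delta)\rceil$.

For normal errors and small $c_1$, the improved derivative bound gives $\epsilon\le C(\delta/M)^M$. Take $M=\lceil4\ell/\log(\ell/\delta)\rceil$, and note that $M/\delta\ge(\ell/\delta)^{1/2}$.

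In both cases $\epsilon\le Cn^{-2}$, so the laws of the rounded paths differ by at most $2n\epsilon\to0$. Hence $\mathcal R(n,\delta)\ge c(\delta/M)^\beta$. Since $\delta\ge1/n$, the ratio $\delta/M$ has the order of the second term of $h_*$ for Student errors, and of $h^*$ for normal errors. ∎

### Proof of theorem 3

*Part (a).* By lemma 2, all moments of $G_b-\tilde G_b$ vanish on every cell. By the Weierstrass theorem, $G_b=\tilde G_b$ almost everywhere. The rest of the proof of theorem 1(a) was written with general means and applies unchanged.

*Part (b).* By analyticity there is $k\ge1$ such that $f^{(k)}$ either has a simple zero at $\rho$ or vanishes near $\rho$. Divide $B$ into $2^k$ intervals of equal length $d$. Apply to the indicator of the first one the $k$ operators $g\mapsto g-g(\cdot-2^rd)$, $0\le r<k$. The result is $g=1_E-1_{E'}$ for a partition of $B$, with $g_r=0$ for $r<k$ and $g_k\neq0$.

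As $\tau\to0$,

$$\tau^{-k}\int f(\xi+\tau x)g(x)\,dx\to f^{(k)}(\xi)\,g_k/k!,$$

uniformly for $\xi$ near $\rho$. In the first case the left side has, for all small $\tau$, a zero $\xi(\tau)$ that tends to $\rho$. In the second case $\xi(\tau)=\rho$ is such a zero.

Take a large integer $v_0$. Let $\sigma$ equal $v_0$ on $E$, $2v_0$ on $E'$, and $v_0+\lfloor|x|^{1/2}\rfloor$ off $B$. Put $m=-\sigma\,\xi(1/\sigma)$. This model satisfies C2, and it has a stationary solution by (H). Every transition density gives equal mass to $E$ and $E'$. By lemma 3, exchanging the values of $(m,\sigma)$ on these two sets does not change the law of the rounded series. ∎
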